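# Minimizing Submodular Functions over Parity Families with Thin Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Ramakrishnan proved that a minimizer of a submodular function over a parity family becomes an unconstrained minimizer once one element is forced in and one is forced out. We extend this to parity families from which an *r-thin* family has been deleted. Thin families include every family with no Boolean sublattice of dimension $r$, and the family of sets whose nonnegative weight lies in a given Sidon set. We show that forcing at most $10r^2+1$ elements in and at most $10r^2+1$ elements out suffices. The case $r=0$ is the original theorem, and every fixed $r$ gives a polynomial-time algorithm in the oracle model. The quadratic dependence on $r$ is necessary, both for the number of forced elements and for the exponent of the running time. More generally, with a larger bound, the property that boundedly many forced elements suffice always survives the deletion of a thin family.

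## 1. Introduction

A submodular function can be minimized in polynomial time over a lattice family [5], but few further constraints preserve this. Even a lower bound on the cardinality makes the problem intractable in the oracle model [13]. The classical positive example is the minimum odd cut problem of Padberg and Rao [11]. Grötschel, Lovász and Schrijver [5] generalized it to triple families, and Goemans and Ramakrishnan [3] to parity families.

The theorem of [3] is structural: an optimal set is also optimal among all sets that contain a suitable element $a$ and avoid a suitable element $b$. We call such elements *pins*. Later work has allowed a bounded number of pins. Nägele, Sudakov and Zenklusen [10] did so for congruences modulo a prime power, and Mizutani [9] for complements of hierarchical lattices. All of these results require the infeasible sets to obey an exact algebraic or closure law.

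In this paper we show that the law may have many exceptions. From a parity family one may delete an arbitrary family that contains no Boolean sublattice of dimension $r$, or more generally any $r$-thin family, and $O(r^2)$ pins still suffice. The deleted family may be exponentially large and needs no closure property. The same holds, with a larger bound, for every family that admits a bounded number of pins. In particular it holds for the families of [9] and [10].

The proofs in [3] and [10] show that if many pins are needed, then an intersection-closed family of infeasible sets covers all small subsets of the optimum. They then rule out such a family. In our setting such families do exist. We instead use the numerical form of the submodular inequality to construct a large Boolean sublattice of sets that are all better than the optimum, and we place this sublattice inside the parity family.

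Section 2 contains the definitions and the results. Section 3 gives examples and compares them with earlier work. The proofs are in Section 4 and the algorithm is in Section 5. Section 6 gives lower bounds.

## 2. Definitions, Preliminaries and Results

Let $V$ be a set of $n$ elements. A *lattice family* is a nonempty family $\mathcal C\subseteq 2^V$ closed under union and intersection. A function $f:\mathcal C\to\mathbb R$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)\qquad\text{for all }X,Y\in\mathcal C.$$
A subfamily $\mathcal G\subseteq\mathcal C$ is a *parity family* if, for all $X,Y\in\mathcal C\setminus\mathcal G$, either both or neither of $X\cap Y$ and $X\cup Y$ belong to $\mathcal G$. For $A,B\subseteq V$ put
$$\mathcal C_{AB}=\{S\in\mathcal C: A\subseteq S,\ S\cap B=\emptyset\}.$$

We call $\mathcal G\subseteq \mathcal C$ *$d$-pinnable* if the following holds. For every submodular $f$ on $\mathcal C$ and every $S^*$ minimizing $f$ over $\mathcal G$, there are $A\subseteq S^*$ and $B\subseteq V\setminus S^*$, each of size at most $d$, such that $S^*$ minimizes $f$ over $\mathcal C_{AB}$.

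In this language, [3, Theorem 1] says that **parity families are 1-pinnable**. The statement there sets aside the cases $S^*=\emptyset$ and $S^*=V$. These disappear if we add one new element lying in every set and one lying in none.

A *cube of dimension $r$*, or *$r$-cube*, is a family
$$\Big\{X_0\cup\bigcup_{i\in I}X_i : I\subseteq\{1,\dots,r\}\Big\},$$
where $X_0,\dots,X_r$ are pairwise disjoint and $X_1,\dots,X_r$ are nonempty. We call $X_0$ its *base*, its largest member its *top*, and $X_1,\dots,X_r$ its *directions*. It is a *$T$-cube* if every direction meets $T$. A cube contained in a $T$-cube is again a $T$-cube.

**Definition.** A family $\mathcal X\subseteq\mathcal C$ is *$r$-thin* if for every $Q\in\mathcal C\setminus\mathcal X$ there is a set $T\subseteq V$ such that

* (a) no $S\in\mathcal X$ with $S\subseteq Q$ or $S\supseteq Q$ satisfies $S\cap T=Q\cap T$, and
* (b) $\mathcal X$ contains no $T$-cube of dimension $r$.

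Taking $T=V$ shows that every family containing no $r$-cube is $r$-thin. In particular the empty family is $0$-thin. Other choices of $T$ allow $\mathcal X$ to contain cubes of large dimension.

Our main result is the following.

**Theorem 1.** *Let $\mathcal C\subseteq 2^V$ be a lattice family, let $\mathcal G\subseteq\mathcal C$ be a parity family, and let $\mathcal X\subseteq\mathcal C$ be $r$-thin, where $r\ge0$. Let $f$ be submodular on $\mathcal C$, and let $S^*$ minimize $f$ over $\mathcal G\setminus\mathcal X$. Then there are $A,B\subseteq V$ with*
$$|A|,|B|\le 10r^2+1$$
*such that $S^*$ minimizes $f$ over $\mathcal C_{AB}$.*

For $r=0$ and $\mathcal X=\emptyset$ this is the theorem of Goemans and Ramakrishnan. For the existence of some bound, we need nothing about $\mathcal G$ beyond its being pinnable.

**Theorem 2.** *For all $d,r\ge1$ there is a number $t(d,r)$, independent of $V$, with the following property. If $\mathcal G\subseteq\mathcal C$ is $d$-pinnable and $\mathcal X\subseteq\mathcal C$ is $r$-thin, then $\mathcal G\setminus\mathcal X$ is $t(d,r)$-pinnable. Moreover, $\mathcal C\setminus\mathcal X$ is $(3r+2)$-pinnable.*

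**Corollary 3.** *In the setting of Theorem 1 or 2, let $t$ be the bound on the number of pins, and suppose that $\mathcal G\setminus\mathcal X$ is given by a membership oracle. Then a minimizer of $f$ over $\mathcal G\setminus\mathcal X$ can be found by computing the smallest minimizers of $f$ over at most $(n+1)^{2t}$ lattice families. For fixed $r$ and $d$ this takes oracle-polynomial time.*

The order of growth in Theorem 1 cannot be reduced, even by using a different algorithm.

**Theorem 4.** *For every $r\ge3$ there is an integer $k>2r^2/9$ with the following property. For every $n>k$ there are a parity family $\mathcal G\subseteq2^V$ and a family $\mathcal X$ containing no $r$-cube such that $\mathcal G\setminus\mathcal X$ is not $(k-1)$-pinnable. Moreover, every algorithm that minimizes submodular functions over this family with success probability at least $1/2$ needs at least $\frac12\binom nk-1$ evaluations in the worst case.*

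## 3. Previous Work and Applications

Two extensions of [3] are closest to ours. If $m$ is a prime power, then $\{S\in\mathcal C:|S|\equiv q \pmod m\}$ is $(m-1)$-pinnable [10, Theorem 1.5 and Section 2]. The same paper treats a fixed number of congruences with this modulus. The complement in $2^V$ of a $k$-hierarchical lattice is $k$-pinnable [9, Theorem 2.1]. Examples of $k$-hierarchical lattices are unions of $k$ lattice families, and the sets attaining one of the $k$ smallest values of a submodular function.

These two papers use integer-valued functions. This makes no difference, since every real submodular function on $\mathcal C$ orders the members of $\mathcal C$ in the same way as some integer-valued one. So Theorem 2 applies to all of these families. In another direction, Benczúr and Fülöp [1] reduced the number of minimizations needed for odd and even cuts.

We now list some thin families.

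**Families without cubes.** Families with no $r$-cube have been studied in extremal set theory [6, 8]. Antichains contain no 1-cube and chains contain no 2-cube. The complements of both appear in [3] as examples of parity families. Many less structured families contain no 2-cube. Examples are any family in which no member is the union of two other members, and any family of subgroups of a finite group $V$.

**Forbidden weights.** Let $w:V\to\mathbb R_{\ge0}$ and $w(S)=\sum_{v\in S}w(v)$. Suppose that $\Lambda\subseteq\mathbb R$ contains no *Hilbert cube of dimension $r$*, that is, no set
$$\Big\{x_0+\sum_{i\in I}x_i: I\subseteq\{1,\dots,r\}\Big\}\quad\text{with }x_1,\dots,x_r>0.$$
Then $\{S\in\mathcal C:w(S)\in\Lambda\}$ is $r$-thin, with $T=\{v:w(v)>0\}$. For $r=2$ we may take $\Lambda$ to be any Sidon set, for instance the powers of two. Thus, given a membership test for a Sidon set $\Lambda$, one can find in polynomial time a minimum directed $s$-$t$ cut whose source side has odd cardinality and weight outside $\Lambda$. The exponent does not depend on the number of forbidden values.

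**Hierarchical lattices.** Let $\mathcal X$ be a $k$-hierarchical lattice and let $Q\notin\mathcal X$. By [9, Lemmas 3.1 and 3.3], some $T$ with $|T|\le2k$ satisfies (a). Condition (b) is then vacuous for $r=2k+1$. So Theorem 1 covers parity families, complements of hierarchical lattices, and the intersection of one with the other.

Two examples separate our results from the earlier ones.

First, the sufficient condition of [10, Theorem 2.2] requires that there be no *$d$-system*. This is an intersection-closed family of infeasible sets whose union $Q$ is feasible, and whose members cover every subset of $Q$ of size at most $d$. Let $V=\mathbb F_2^N$ with $N\ge2$, and let $\mathcal X$ be the family of proper subspaces. For the feasible family $2^V\setminus\mathcal X$, the family $\mathcal X$ is an $(N-1)$-system. By [9, Lemma 3.1], it is also not a $k$-hierarchical lattice for any $k<N$. Yet $\mathcal X$ contains no 2-cube, so $2^V\setminus\mathcal X$ is 8-pinnable for every $N$.

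Second, [10] asks about intersections of a fixed number of parity families. We do not address that question, and an answer to it would not cover our families.

**Lemma 5.** *Let $\mathcal X$ be the 2-thin family of sets whose cardinality is a power of two. For every $k$ and all large $n$, the family $2^V\setminus\mathcal X$ is not an intersection of $k$ parity families.*

**Proof.** Suppose it equals $\mathcal G_1\cap\dots\cap\mathcal G_k$. Color each $S\in\mathcal X$ by an index $i$ with $S\notin\mathcal G_i$. By Ramsey's theorem, there is a set of $2^{k+1}$ elements in which the color of a subset of size $1,2,4,\dots,2^k$ depends only on its size. Two of these sizes, $2^a<2^b$, have the same color $i$. Take two subsets of size $2^b$ with $2^a$ common elements. They and their intersection lie outside $\mathcal G_i$. Their union has size strictly between $2^b$ and $2^{b+1}$, so it lies in $\mathcal G_i$. This contradicts the parity condition. ∎

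## 4. Proofs

Replacing every set by its complement preserves lattice families, submodularity, parity, pinnability and thinness. It is therefore enough to find the pins inside $S^*$. We begin by putting pinnability in a form that produces members of $\mathcal G$.

**Lemma 6.** *Let $\mathcal G\subseteq\mathcal C$ be $d$-pinnable. Let $\mathcal D\subseteq\mathcal C$ be a lattice family whose largest member $W$ belongs to $\mathcal G$. Let $g$ be submodular on $\mathcal D$ and let $\mu\in\mathbb R$. Suppose that every $E\subseteq W$ with $|E|\le d$ is contained in some $S\in\mathcal D$ with $g(S)\le\mu$. Then some $S\in\mathcal D\cap\mathcal G$ has $g(S)\le\mu$.*

**Proof.** Suppose that the minimum $\nu$ of $g$ over $\mathcal D\cap\mathcal G$ exceeds $\mu$. Lower $g(W)$ to $\nu$. This preserves submodularity, because $W$ is comparable with every member of $\mathcal D$. It does not affect the sets of value at most $\mu$.

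We extend $g$ to $\mathcal C$ by a standard construction (cf. [12, Chapter 49]). Let $S^\circ$ be the smallest member of $\mathcal D$ containing $S\cap W$. For a large constant $\lambda$, put
$$\tilde g(S)=\big(g(S^\circ)+\lambda|S^\circ|\big)-\lambda|S\cap W|+\lambda|S\setminus W|.$$
The function $g+\lambda|\cdot|$ is nondecreasing and submodular on $\mathcal D$. Also $(X\cup Y)^\circ=X^\circ\cup Y^\circ$ and $(X\cap Y)^\circ\subseteq X^\circ\cap Y^\circ$. Hence $\tilde g$ is submodular. It agrees with $g$ on $\mathcal D$, and elsewhere it is at least $\lambda+\min g>\nu$.

Thus $W$ minimizes $\tilde g$ over $\mathcal G$. By pinnability it minimizes $\tilde g$ over some $\mathcal C_{EB}$ with $E\subseteq W$, $|E|\le d$ and $B\cap W=\emptyset$. But the hypothesis gives a member of $\mathcal C_{EB}$ of value at most $\mu<\nu$, a contradiction. ∎

Fix a submodular function $f$ on $\mathcal C$ and a set $Q\in\mathcal C$. Let $\mathcal L=\{S\in\mathcal C:S\subseteq Q\}$. For $P\subseteq Q$ define
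$$h(P)=\min\{f(S):S\in\mathcal L,\ P\subseteq S\}.$$
The function $h$ is nondecreasing and submodular. The sets attaining this minimum are closed under union, and the largest of them is
$$\operatorname{cl}(P)=\{v\in Q:h(P+v)=h(P)\}.$$
By submodularity of $h$, the map $\operatorname{cl}$ is a closure operator. We call the sets $\operatorname{cl}(P)$ *flats*. They belong to $\mathcal L$ and are closed under intersection. We have $f(\operatorname{cl}(P))=h(\operatorname{cl}(P))=h(P)$, and therefore
$$f(S)\ge f(F)\quad\text{whenever $F$ is a flat and }F\subseteq S\in\mathcal L. \tag{1}$$
Finally, $h(P)<f(Q)$ unless $\operatorname{cl}(P)=Q$.

The next lemma is the main step. It works with a minimal set of pins and the sets obtained by releasing one pin at a time. This device is familiar from the work of Chandrasekaran and Chekuri on hypergraph $k$-cuts [2].

**Lemma 7.** *Let $d,R\ge1$. Let $\mathcal G\subseteq\mathcal C$ be $d$-pinnable, let $Q\in\mathcal G$, and let $T\subseteq Q$. Then at least one of the following holds.*

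* *(i) There is $P\subseteq Q$ with $|P|\le3(R+d)-2$ and $T\subseteq\operatorname{cl}(P)$.*
* *(ii) There is a $T$-cube of dimension $R$ in $\mathcal L$ whose base belongs to $\mathcal G$ and whose members $S$ all satisfy $f(S)<f(Q)$.*

**Proof.** We may assume that $f(Q)=0$. Put $s=R+d\ge2$, and suppose that (i) fails. Let
$$\eta_k=\max\{h(P):P\subseteq Q,\ |P|\le k\}.$$
This sequence is nondecreasing. It is negative for $k\le3s-2$, and in particular for $k\le2s$. Put $\sigma=-\eta_s>0$. The $s$ differences $\eta_{k+1}-\eta_k$ with $s\le k\le2s-1$ sum to $\eta_{2s}+\sigma<\sigma$. Choose such a $k$ with
$$\varepsilon:=\eta_{k+1}-\eta_k<\sigma/s,$$
and choose $P$ with $|P|\le k$ and $h(P)=\eta_k$. Write $K_v=\operatorname{cl}(P+v)$. Then
$$|P|\le2s-1,\qquad f(K_v)\le h(P)+\varepsilon\quad\text{for all }v\in Q. \tag{2}$$

Let $D\subseteq T$ be minimal under inclusion with $T\subseteq\operatorname{cl}(P\cup D)$. It is nonempty because (i) fails. For $a\in D$ put $H_a=\operatorname{cl}(P\cup(D-a))$. By minimality, $a\notin H_a$. Let
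$$O=\bigcap_{a\in D}H_a.$$
Then $O$ is a flat that contains $P$ and is disjoint from $D$. Since $K_a\subseteq H_c$ for distinct $a,c\in D$, we have
$$K_a\cap K_b\subseteq O\quad\text{for distinct }a,b\in D. \tag{3}$$
For $W\subseteq Q$ define
$$U(W)=O\cup\bigcup_{v\in W}K_v\ \in\mathcal L.$$

**Claim 7.1.** *For every $W\subseteq Q$ we have $f(U(W))\le f(O)+\varepsilon|W|$.*

**Proof.** If $P\subseteq S\in\mathcal L$, then $f(S\cap K_v)\ge h(P)$. Submodularity and (2) give
$$f(S\cup K_v)\le f(S)+f(K_v)-f(S\cap K_v)\le f(S)+\varepsilon.$$
Now add the sets $K_v$ to $O$ one at a time. ∎

**Claim 7.2.** *There is $E\subseteq Q$ with $|E|\le d$ and $U(E)\in\mathcal G$.*

**Proof.** The set $O$ and all the sets $K_v$ are flats containing $P$. Hence the sets $U(W)$ are exactly the sets $S$ with $O\subseteq S\subseteq Q$ such that $K_v\subseteq S$ for every $v\in S$. They therefore form a lattice family $\mathcal U$, and $Q\in\mathcal U\cap\mathcal G$.

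Let $M$ be a member of $\mathcal U\cap\mathcal G$ of least cardinality. If the claim fails, then $E\subseteq U(E)\subsetneq M$ for every $E\subseteq M$ with $|E|\le d$. Apply Lemma 6 to $\{S\in\mathcal U:S\subseteq M\}$, with $g(S)=|S|$ and $\mu=|M|-1$. It gives a smaller member of $\mathcal U\cap\mathcal G$, a contradiction. ∎

Fix such an $E$ and write $M=U(E)$. Since $D\cap O=\emptyset$, we have $D\cap M\subseteq\operatorname{cl}(P\cup E)$. So the closure of $P\cup E\cup(D\setminus M)$ contains $P\cup D$, and hence contains $T$. As (i) fails,
$$|D\setminus M|\ge(3s-1)-(2s-1)-d=R.$$
Choose $J\subseteq D\setminus M$ with $|J|=R$.

**Claim 7.3.** *There is $Z\in\mathcal L$ with $J\subseteq Z$, $f(Z)\le-\sigma$ and $Z\cap M\in\mathcal G$.*

**Proof.** The family $\mathcal D=\{Z\cap M:Z\in\mathcal L,\ J\subseteq Z\}$ is a lattice family contained in $\mathcal C$. Its largest member is $M\in\mathcal G$. For $S\in\mathcal D$ let
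$$g(S)=\min\{f(Z):Z\in\mathcal L,\ J\subseteq Z,\ Z\cap M=S\}.$$
If $Z$ and $Z'$ attain $g(S)$ and $g(S')$, then $Z\cap Z'$ and $Z\cup Z'$ are admissible for $S\cap S'$ and $S\cup S'$. So $g$ is submodular.

Let $E'\subseteq M$ with $|E'|\le d$, and put $Z=\operatorname{cl}(J\cup E')$. Then $E'\subseteq Z\cap M$ and
$$g(Z\cap M)\le f(Z)=h(J\cup E')\le\eta_s=-\sigma.$$
The claim follows from Lemma 6 with $\mu=-\sigma$. ∎

For $I\subseteq J$ put
$$S_I=Z\cap U(E\cup I)=(Z\cap M)\cup\bigcup_{a\in I}\big((Z\cap K_a)\setminus M\big).$$
The sets $(Z\cap K_a)\setminus M$ for $a\in J$ are pairwise disjoint, by (3) and $O\subseteq M$. The one indexed by $a$ contains $a\in T$. Thus the sets $S_I$ form a $T$-cube of dimension $R$ in $\mathcal L$, with base $Z\cap M\in\mathcal G$.

The set $Z\cup U(E\cup I)$ contains the flat $O$, and $|E\cup I|\le s$. Submodularity, (1) and Claim 7.1 now give
$$
\begin{aligned}
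f(S_I)&\le f(Z)+f(U(E\cup I))-f(Z\cup U(E\cup I))\\
&\le-\sigma+\big(f(O)+s\varepsilon\big)-f(O)<0.
\end{aligned}
$$
This proves (ii). ∎

Lemma 7 puts only the base of the cube in $\mathcal G$. We next pass to a smaller cube that lies entirely in $\mathcal G$. Say that $R$ *suffices for $(\mathcal G,r)$* if every $R$-cube in $\mathcal C$ with base in $\mathcal G$ contains an $r$-cube all of whose members are in $\mathcal G$.

**Lemma 8.** *If $\mathcal G$ is a parity family and $r\ge1$, then $R=r(2r+1)$ suffices for $(\mathcal G,r)$.*

**Proof.** Identify the given cube with the family of subsets of $\{1,\dots,R\}$, so that $\emptyset\in\mathcal G$. Split $\{1,\dots,R\}$ into blocks $N_1,\dots,N_r$ of size $2r+1$. Suppose that $j<r$ and that $\mathcal G$ contains a $j$-cube $\mathcal B$ with top $W\subseteq N_1\cup\dots\cup N_j$. For $j=0$ take $\mathcal B=\{\emptyset\}$. Call $I\subseteq N_{j+1}$ *bad* if $W\cup I\notin\mathcal G$.

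*Case 1. There are bad sets $I\subsetneq I'$.* Let $X=I'\setminus I$ and $S\in\mathcal B$. The sets $S\cup X$ and $W\cup I$ have intersection $S\in\mathcal G$ and union $W\cup I'\notin\mathcal G$. By the parity condition they cannot both lie outside $\mathcal G$. Hence $S\cup X\in\mathcal G$. Adding the direction $X$ to $\mathcal B$ gives a $(j+1)$-cube in $\mathcal G$ with top contained in $N_1\cup\dots\cup N_{j+1}$, and we continue with this cube.

*Case 2. The bad sets form an antichain.* Choose $Y\subseteq N_{j+1}$ with $|Y|=r$, and choose $v\in N_{j+1}\setminus Y$. If no subset of $Y$ is bad, then the sets $W\cup I$ with $I\subseteq Y$ form an $r$-cube in $\mathcal G$. Otherwise no superset of $Y+v$ is bad, and the sets $W\cup I$ with $Y+v\subseteq I\subseteq N_{j+1}$ form an $r$-cube in $\mathcal G$. ∎

**Lemma 9.** *For all $d,r\ge1$ there is a number $R(d,r)$ that suffices for $(\mathcal G,r)$ whenever $\mathcal G$ is $d$-pinnable.*

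**Proof.** Let $q=\max(r,d+1)$. We use the finite unions form of Folkman's theorem [4, Section 3.4]. It gives an $R$ such that, for every 2-coloring of the nonempty subsets of $\{1,\dots,R\}$, there are $q$ disjoint nonempty sets whose nonempty unions all have the same color.

Color the members of the given $R$-cube by membership in $\mathcal G$. We obtain a $q$-cube with the same base whose other members are either all in $\mathcal G$ or all outside $\mathcal G$. In the first case we are done.

In the second case, complementation gives a $q$-cube that meets a $d$-pinnable family in its top only. Any $d$ elements of the top miss some direction, so they lie in a smaller member of the cube. This contradicts Lemma 6 with $g(S)=|S|$. ∎

**Proof of Theorems 1 and 2.** If $r=0$ and $\mathcal G\setminus\mathcal X$ is nonempty, then (b) forces $\mathcal X=\emptyset$, and Theorem 1 is the result of [3]. So let $r\ge1$, and let $\mathcal G$ be $d$-pinnable with $d\ge1$. Let $R$ suffice for $(\mathcal G,r)$ and also for the family of complements of members of $\mathcal G$. We show that
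$$\mathcal G\setminus\mathcal X\ \text{ is }\ (3R+4d-2)\text{-pinnable}. \tag{4}$$

Let $Q=S^*$ minimize $f$ over $\mathcal G\setminus\mathcal X$, and let $T$ be the set that thinness provides for $Q$. Apply Lemma 7 to $Q$ and $T\cap Q$. If (ii) holds, then $\mathcal G$ contains a $T$-cube of dimension $r$ whose members all have value less than $f(Q)$. By optimality of $Q$ this cube lies in $\mathcal X$, contrary to (b). Hence there is $P\subseteq Q$ with $|P|\le3(R+d)-2$ and $T\cap Q\subseteq\operatorname{cl}(P)$.

Let $\mathcal D=\{S\in\mathcal C:\operatorname{cl}(P)\subseteq S\subseteq Q\}$. By (a), it is disjoint from $\mathcal X$. So every member of $\mathcal D\cap\mathcal G$ has value at least $f(Q)$. By Lemma 6, some $E\subseteq Q$ with $|E|\le d$ is contained in no member of $\mathcal D$ of value less than $f(Q)$. Put $A=P\cup E$. The flat $\operatorname{cl}(A)$ belongs to $\mathcal D$ and contains $E$, so $h(A)\ge f(Q)$. Thus $|A|\le3R+4d-2$, and
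$$f(S)\ge f(Q)\quad\text{for all }S\in\mathcal C\text{ with }A\subseteq S\subseteq Q.$$

By complementation there is $B\subseteq V\setminus Q$, with the same bound on its size, such that $f(S)\ge f(Q)$ for all $S\in\mathcal C$ with $Q\subseteq S\subseteq V\setminus B$. Every $S\in\mathcal C_{AB}$ now satisfies
$$f(S)\ge f(S\cap Q)+f(S\cup Q)-f(Q)\ge f(Q).$$
This proves (4).

For a parity family take $d=1$ and $R=r(2r+1)$, by Lemma 8. The bound becomes $6r^2+3r+2\le10r^2+1$, which proves Theorem 1. For Theorem 2 take $R=R(d,r)$ from Lemma 9. For $\mathcal G=\mathcal C$ take $d=1$ and $R=r$. ∎

**Remark 10.** The bound from Lemma 9 is very large, but (4) often gives much more. Let $\mathcal G=\{S\in\mathcal C:|S|\equiv q\pmod m\}$, where $m$ is a prime power. Among any $m$ directions, some nonempty collection has total size divisible by $m$. So $R=rm$ suffices, and with $d=m-1$ we need only $3rm+4m-6$ pins on each side.

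## 5. Algorithmic Implications

We assume that $\mathcal C$ is given by its usual digraph representation [5, Section 10.3], and that $f$ is rational-valued and given by an evaluation oracle. The minimizers of $f$ over a lattice family are closed under intersection. The smallest of them can be computed in oracle-polynomial time [5; 3, Section 5].

The algorithm is the enumeration used in [3] and [10]. For all disjoint $A,B\subseteq V$ with $|A|,|B|\le t$ and $\mathcal C_{AB}\ne\emptyset$, compute the smallest minimizer $S_{AB}$ of $f$ over $\mathcal C_{AB}$. Return the best of the sets $S_{AB}$ that belong to $\mathcal G\setminus\mathcal X$. If there is none, report that the family is empty.

**Proof of Corollary 3.** There are at most $(n+1)^{2t}$ pairs $(A,B)$. Suppose that $\mathcal G\setminus\mathcal X$ is nonempty. Let $f'(S)=f(S)+\delta|S|$, where $\delta>0$ is so small that $f(S)<f(S')$ implies $f'(S)<f'(S')$. Let $S^*$ minimize $f'$ over $\mathcal G\setminus\mathcal X$. Then $S^*$ also minimizes $f$ over this family. Since the family is $t$-pinnable, $S^*$ minimizes $f'$ over one of the enumerated families $\mathcal C_{AB}$. The only minimizer of $f'$ there is $S_{AB}$, so the algorithm examines $S^*$. ∎

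The algorithm needs neither $\mathcal G$ and $\mathcal X$ separately nor the sets $T$. For $t=10r^2+1$, a single list of sets $S_{AB}$ contains an optimum for every nonempty difference of a parity family and an $r$-thin family.

## 6. Lower Bounds

The query bound below comes from hiding one dependent set in a uniform matroid, a standard device (cf. [7, 13]).

**Proof of Theorem 4.** By Bertrand's postulate there is a prime $p$ with $r/3<p\le2r/3$. Put $k=p(r-p)+1>2r^2/9$, and define
$$\mathcal G=\{S\subseteq V:p\nmid|S|\},\qquad\mathcal X=\{S\in\mathcal G:|S|<k\}.$$
The identity $|X|+|Y|=|X\cap Y|+|X\cup Y|$ shows that $\mathcal G$ is a parity family.

By the Cauchy–Davenport theorem, the subset sums of any $p-1$ nonzero residues cover all residues modulo $p$. So an $r$-cube contained in $\mathcal G$ has at most $p-2$ directions whose size is not divisible by $p$. Its top therefore has at least $p(r-p+2)>k$ elements. Hence $\mathcal X$ contains no $r$-cube.

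Since $p\nmid k$, the members of $\mathcal G\setminus\mathcal X$ of least cardinality are exactly the $k$-element sets. For $f(S)=|S|$, such a set minimizes $f$ over $(2^V)_{AB}$ only if it equals $A$. So the family is not $(k-1)$-pinnable.

Now let $f_0(S)=\min(|S|,k)$. For a $k$-element set $K$, let $f_K$ agree with $f_0$ except that $f_K(K)=k-1$. This is the rank function of the matroid whose bases are all $k$-element sets other than $K$. Its only minimizer over $\mathcal G\setminus\mathcal X$ is $K$.

Fix the random choices of an algorithm that makes at most $q$ evaluations. It runs identically on $f_0$ and $f_K$ unless it queries $K$. So it succeeds on $f_K$ for at most $q+1$ sets $K$. Averaging over $K$ and over the random choices gives $q+1\ge\frac12\binom nk$. ∎

We close with two observations on the hypotheses. As seen in the proof of Lemma 9, a $d$-pinnable family cannot meet a $(d+1)$-cube in its top alone or in its base alone. For $d=1$ this is exactly the parity condition. So the 1-pinnable families are precisely the parity families, and any extension of [3] to more families must use more pins.

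The same fact shows that cubes are the right obstruction to deleting arbitrary subfamilies. Let $\ell\ge1$ be the largest dimension of a cube in $\mathcal X$. By Theorem 2, $\mathcal C\setminus\mathcal X'$ is $(3\ell+5)$-pinnable for every $\mathcal X'\subseteq\mathcal X$. If $\mathcal X'$ is an $\ell$-cube without its top, then $\mathcal C\setminus\mathcal X'$ is not $(\ell-1)$-pinnable.

One might hope that the necessary condition on tops and bases already bounds the number of pins for every $d$. This would give a common explanation of parity and thinness, but it fails for $d=2$.

**Theorem 11.** *For every $m\ge4$ there is a family $\mathcal G$ of subsets of an $\binom m2$-element set that meets no 3-cube in its top alone or in its base alone, and that is not $d$-pinnable for any $d\le(m-2)/2$.*

**Proof.** Let $V$ be the edge set of the complete graph on $\{1,\dots,m\}$. For $S\subseteq V$, let $N(S)$ be the set of vertices covered by $S$. Call an edge $ji$ with $j<i$ a *defect* of $S$ if $ji\notin S$ and $\{1,\dots,j,i\}\subseteq N(S)$. Let $\mathcal G$ consist of $V$ and all sets that have a defect.

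Consider a 3-cube. If its base is in $\mathcal G$, then the base has a defect. Adding a direction that does not contain this edge preserves the defect.

Suppose that its top $S$ is in $\mathcal G$. If $S=V$, then at most one direction contains all the edges at some vertex. Removing another direction leaves every vertex covered, and so creates a defect. If $S\ne V$, choose a defect $ji$ with $j$ least. Then $1,\dots,j$ are pairwise adjacent in $S$. So at most one direction contains all the edges of $S$ at one of these vertices, and at most one contains all the edges of $S$ at $i$. Removing a third direction preserves the defect.

Give the edge $ji$ with $j<i$ the weight $w(ji)=m^{-2j}$. Let $c(v)$ be the total weight of the edges of the complete graph at $v$. The function
$$f(S)=\sum_{v\in N(S)}c(v)-w(S)$$
is submodular. Write $\binom N2$ for the set of edges inside $N$, and $\overline N$ for $\{1,\dots,m\}\setminus N$. Then
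$$f(S)-f(V)=w\Big(\tbinom{N(S)}2\setminus S\Big)-w\Big(\tbinom{\overline{N(S)}}2\Big).$$
If $ji$ is a defect of $S$, then the first term is at least $m^{-2j}$, while the second is less than $m^2\cdot m^{-2(j+1)}=m^{-2j}$. So $V$ minimizes $f$ over $\mathcal G$.

However, any set $A$ of at most $(m-2)/2$ edges leaves two vertices uncovered. The set $S=\binom{N(A)}2$ then contains $A$ and satisfies $f(S)<f(V)$. ∎
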